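# A Doubly Exponential Query Lower Bound for DR-Submodular Cover with Subadditive Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Soma and Yoshida studied the minimization of a subadditive cost over $\{0,\dots,r\}^n$ under a monotone DR-submodular covering constraint. Their running time is polylogarithmic in $r$, but their approximation ratio can grow linearly with $r$. We ask how far the ratio can be lowered with $g(n)(\log r)^k$ value queries, where $k$ is an absolute constant. We prove unconditionally that every constant ratio forces $g$ to be doubly exponential. This holds even if the cost is monotone and the constraint may be missed by a $1/r$ fraction.

For monotone costs and exactly feasible outputs, we obtain nearly matching upper bounds. Ratio $2$ is achievable with $g(n)\log\log r$ queries, and the least such $g$ is $2^{2^{n\pm O(\log n)}}$. In fixed dimension $n\ge2$, every ratio below $2$ takes $\Theta(r^{n-1})$ queries. The best ratio achievable with $2^{\mathrm{poly}(n)}(\log r)^{O(1)}$ queries is $\log_2 n-\Theta(\log\log n)$.

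## 1 Introduction

Let $S$ be a set of size $n$, and let $\chi_s$ be the unit vector of $s\in S$. A function $f:\mathbb Z_+^S\to\mathbb R_+$ is *DR-submodular* if each marginal gain $f(x+\chi_s)-f(x)$ is nonincreasing in $x$. A function $c:\mathbb Z_+^S\to\mathbb R_+$ is *subadditive* if $c(x+y)\le c(x)+c(y)$ always holds. For monotone DR-submodular $f$ and subadditive $c$, Soma and Yoshida [13] introduced the *DR-submodular cover problem*:

$$\text{minimize } c(x)\qquad\text{subject to } f(x)\ge\alpha,\quad \mathbf 0\le x\le r\mathbf 1. \tag{1}$$

This extends submodular cover in two directions: sets become integer vectors, and submodular costs become subadditive ones.

The algorithm of [13] reaches value $(1-\delta)\alpha$ at a cost within a factor $(1+3\epsilon)\rho(1+\ln(d/\beta))$ of the optimum. Here $d/\beta$ is the ratio between the largest and smallest positive marginal gains. The *curvature* $\rho$ is the least value of $\sum_s x^*(s)c(\chi_s)/c(x^*)$ over optimal solutions $x^*$. The running time depends on $r$ and $1/\delta$ only through their logarithms. The ratio, however, can be large for natural subadditive costs.

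**Fixed Charges:** Let $c(x)=x(1)+2\min\{x(2),1\}$, $f(x)=\min\{x(1)+x(2),r\}$ and $\alpha=r\ge2$. The algorithm of [13] buys $r$ units of the first item and pays $r$. The optimum is $2$.

**Bundle Pricing:** A seller offers a list of bundles, each a vector in $\mathbb Z_+^S$, and $c(x)$ is the cheapest way to buy at least $x$. This cost is monotone and subadditive, and $\rho$ can be as large as the number of units in a bundle.

For monotone costs, trying all vectors with entries rounded to powers of two gives ratio $2$, but takes $O(\log r)^n$ queries. We ask which ratios remain possible when the exponent of $\log r$ is an absolute constant, as it is in [13], and how the number of queries must then grow with $n$.

### 1.1 Our Contribution

All logarithms other than $\ln$ are binary. Our lower bounds apply to randomized algorithms with unlimited computation. Our upper bounds are deterministic and assume that $c$ is monotone, an assumption that cannot be dropped (Section 3.1).

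**Lower Bound (dependency on $n$):** Fix $k$ and $\epsilon>0$. For integers $2\le\gamma\le(1-\epsilon)\log n$ and large $n$, ratio $\gamma$ with $g(n)(\log r)^k$ queries requires

$$g(n)\ge 2^{2^{\Omega(n/(\gamma2^\gamma))}}.$$

This holds even if $c$ is monotone and known in advance. It also holds if the constraint is relaxed by $\delta=1/r$, an accuracy that [13] provides at no asymptotic cost in running time.

**Approximation Guarantee:** For every integer $\gamma\ge2$, we find an exactly feasible $\gamma$-approximate solution with

$$2^{2^{4n/2^\gamma+O(\log n)}}\log\log r$$

queries. The parameters $\rho$, $d/\beta$ and $\delta$ all disappear. The two bounds also locate a threshold: with $2^{\mathrm{poly}(n)}(\log r)^{O(1)}$ queries, the best ratio is $\log n-\Theta(\log\log n)$.

**Tightness at Ratio 2:** For exactly feasible outputs, the case $\gamma=2$ is tight in three respects. The factor $\log\log r$ is necessary for every constant ratio. Its coefficient must be at least $2^{2^{n-O(\log n)}}$. Any ratio below $2$ takes $\Theta(r^{n-1})$ queries in fixed dimension $n\ge2$.

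### 1.2 Related Work

Wolsey [18] analyzed the greedy algorithm for submodular cover. Wan et al. [17] treated submodular costs, and Crawford et al. [4] treated approximate oracles. The latter two guarantees involve the curvature, as does that of [13]. Ene and Nguyen [6] reduce DR-submodular problems to set problems on $O(n\log r)$ elements, where exhaustive search is still pseudo-polynomial.

The closest lower bounds are those of Svitkina and Fleischer [16] and Iyer and Bilmes [9]. For submodular costs on sets, they exclude ratio $n^{1/2-\epsilon}$ with polynomially many queries. Like them, we hide a solution inside a function that almost always agrees with a reference function. Lower bounds for set functions cannot exceed $O(2^n)$, however, and we know of no larger bound in terms of $n$ for approximating (1). Kowalik et al. [12] prove a conditional doubly exponential bound for a different problem with large multiplicities, exact membership in an integer cone.

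Our main combinatorial tool comes from order dimension. It is equivalent to Dushnik's suitable families of permutations [5]; see [2] for its history. Lemmas 2.1 and 2.2 restate results of that theory and are not claimed as new. The construction goes back to Hajnal and Spencer [15], the family used for $\gamma=2$ appears in [11], and upper bounds of the kind we use are due to Spencer [15] and Kierstead [10]. Our contribution is to show that these families govern the query complexity of (1) from both sides.

The algorithm uses iterative reweighting in the style of Clarkson [3], and was suggested by the box covering theorem of Bárány and Lehel [1]. The interpolation in Section 4 is a nonuniform version of the continuous extension in [14].

### 1.3 Organization of This Paper

Section 2 fixes the model and collects standard tools. Section 3 states the results and describes the algorithm. Sections 4–6 prove the three theorems, and Section 7 lists open questions. The appendices prove the auxiliary statements.

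## 2 Preliminaries

An algorithm is given $n$, $\alpha>0$ and $r\ge4$. It may query $f$ or $c$ at any point of $\mathbb Z_+^S$. We assume $f(r\mathbf 1)\ge\alpha$, write $x^*$ for an optimal solution, and put $\mathrm{OPT}=c(x^*)$. An algorithm has *ratio* $\gamma$ if, with probability at least $2/3$, it outputs a feasible $x$ with $c(x)\le\gamma\,\mathrm{OPT}$. Queries are counted in the worst case.

We write $\vee$ for the coordinate-wise maximum. A list $a_1,\dots,a_m\in\mathbb Z^n$ is *$\gamma$-cover-free* if

$$a_i\le a_{j_1}\vee\dots\vee a_{j_\gamma}\quad\Longrightarrow\quad i\in\{j_1,\dots,j_\gamma\}.$$

The indices $j_1,\dots,j_\gamma$ may repeat. Let $N(n,\gamma)$ be the greatest length of such a list. The next three lemmas are proved in Appendices A–C.

**Lemma 2.1.** *The set $\{1,\dots,m\}^{n_0}$ contains a $\gamma$-cover-free list of length $m$ in each of the following cases:*

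1. *$\gamma\ge2$ and $h\ge1$ are integers, $m=2^{2^h}$, and $n_0=\gamma2^\gamma(h+1)$;*
2. *$\gamma=2$, $n_0\ge3$, and $m=2^\ell$ with $\ell=\binom{n_0-1}{\lceil n_0/2\rceil}$.*

**Lemma 2.2.** *For integers $n\ge0$ and $\gamma\ge2$, we have $\log N(n,\gamma)\le 6n+2^{4n/2^\gamma}$.*

**Lemma 2.3.** *Consider a reference instance and a finite family $\mathcal I$ of instances, all with the same $n,r,\alpha$. Suppose that each query is answered differently from the reference by at most $\lambda$ members of $\mathcal I$. Suppose also that each vector is an acceptable output for at most $\lambda$ members. Then producing an acceptable output with probability $2/3$ on every member takes at least $2|\mathcal I|/(3\lambda)-1$ queries.*

## 3 Bounds for the DR-submodular Cover

Our main result is the following.

**Theorem 3.1.** *Let $\gamma\ge2$ and $k,h,n\ge1$ be integers with*

$$20k\gamma2^\gamma h\le n\le2^{2^h}.$$

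*There are an integer $r$ with $2^{2^h}\le\log r\le5n2^{2^h}$ and a monotone subadditive cost $c$ with the following property. Suppose that, for every monotone DR-submodular $f$ with $f(r\mathbf 1)\ge\alpha=1$, an algorithm outputs with probability at least $2/3$ a vector $x$ such that*

$$c(x)<(\gamma+1)\mathrm{OPT}\qquad\text{and}\qquad f(x)\ge(1-1/r)\alpha.$$

*Then it makes at least $2^{2^h}(\log r)^k$ queries.*

We next describe the algorithm. Split $\{0,\dots,r\}$ into $L=\lfloor\log r\rfloor+2$ intervals called *atoms*. These are $\{0\}$ and the nonempty sets $\{2^j,\dots,2^{j+1}-1\}\cap\{0,\dots,r\}$. A *block* is a union of consecutive atoms, and it is *wide* if it has at least two atoms.

In every round, the range of each coordinate is partitioned into blocks. A *cell* $Q$ is a product of one block from each coordinate. Its least and greatest points are denoted by $l(Q)$ and $u(Q)$. Each coordinate keeps its own weights on the atoms, and heavier regions are partitioned more finely. The algorithm raises the weights wherever a much cheaper solution could still lie.

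---

**Algorithm 1** Grid Reweighting

**Input:** $f$, $c$, $r$, $\alpha$, an integer $\gamma\ge2$, and an integer $N\ge N(n,\gamma)$.

1. Set $M\leftarrow n!\,N^n$ and $x\leftarrow r\mathbf 1$. Give every atom weight $1$ in every coordinate.
2. Repeat Steps 3–7 for $T=\lceil4n\log L\rceil$ rounds, and then return $x$.
3. For each $s\in S$, let $W_s$ be the total weight in coordinate $s$. Group the atoms into blocks from left to right. Start a new block whenever the next atom would bring the weight of the current nonempty block above $W_s/(2nM)$.
4. For each cell $Q$, query $f(u(Q))$, $c(u(Q))$ and $c(l(Q))$. Let $x$ be the cheapest feasible point among the old $x$ and all the points $u(Q)$.
5. Call $Q$ *open* if $f(u(Q))\ge\alpha$ and $\gamma\,c(l(Q))<c(x)$.
6. Choose a maximal family $\mathcal P$ of open cells in which no two cells have the same wide block in the same coordinate.
7. In each coordinate, double the weight of every atom that lies in a wide block of some member of $\mathcal P$.

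---

**Theorem 3.2.** *Let $c$ be monotone and subadditive, and let $\gamma\ge2$ be an integer. With $N$ chosen from Lemma 2.2, Algorithm 1 outputs a feasible $x$ with $c(x)\le\gamma\,\mathrm{OPT}$. It makes at most*

$$2^{\,n^2 2^{4n/2^\gamma}+O(n^3)}\log\log r$$

*queries.*

The third theorem records where the bounds meet.

**Theorem 3.3.** *Consider problem (1) with monotone subadditive costs and exactly feasible outputs.*

**(a)** *For $n\ge2$, ratio $\lceil\log n-\log\log n\rceil+2$ is achievable with $2^{O(n^3)}\log\log r$ queries. For any fixed $\epsilon>0$ and $k$, and all large $n$, ratio $\log n-(2+\epsilon)\log\log n$ is not achievable for all $r$ with $2^{n^k}(\log r)^k$ queries.*

**(b)** *Let $g(n)$ be the least number such that ratio $2$ is achievable with $g(n)\log\log r$ queries for every $r\ge4$. Then $\log\log g(n)=n\pm O(\log n)$.*

**(c)** *Fix $n\ge2$ and a real $\gamma\ge1$. As $r\to\infty$, the query complexity of ratio $\gamma$ is $\Theta(r^{n-1})$ if $\gamma<2$, and $\Theta(\log\log r)$ if $\gamma\ge2$.*

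### 3.1 Discussion

The details behind the first three remarks are in Appendix D.

**Both Generalizations Are Needed.** For set functions, $O(2^n)$ queries solve the problem exactly. On the lattice with a monotone DR-submodular cost, $(2n/\epsilon)^{O(n)}\log^2r$ queries give ratio $1+\epsilon$, for $0<\epsilon\le1$. The doubly exponential behavior therefore comes from combining the two extensions made in [13].

**Monotonicity of the Cost.** For general subadditive costs, every constant ratio takes $\Omega(r)$ queries, already when $n=1$.

**Coarse Accuracy.** For a monotone cost, $(2n/\delta)^{O(n)}\log r$ queries find a vector of cost at most $\mathrm{OPT}$ and value at least $(1-\delta)\alpha$. So Theorem 3.1 does not extend to constant $\delta$. It applies to exact algorithms, and to algorithms whose query count is polynomial in $\log(1/\delta)$, as in [13].

**Size of the Hard Instances.** Because $O(\log r)^n$ queries give ratio $2$, any doubly exponential lower bound needs doubly exponential $\log r$. Theorem 3.1 also says something about short inputs. Fix $\gamma$, put $h=\lceil\log\log n\rceil$, and take $k$ as large as allowed. Then $\log r\le5n^3$, and $n^{\Omega(n/\log\log n)}$ queries are necessary. The curvature of our instances is large, so they do not test the guarantee of [13] when $\rho$ and $d/\beta$ are small.

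## 4 Proof of Theorem 3.1

We turn a cover-free list into a list of bundles, one of which is secretly feasible. Cover-freeness ensures that a purchase of $\gamma$ bundles contains few others. We then need a DR-submodular function whose values reveal equally little, even at expensive points.

We begin with a general construction. Fix an integer $K\ge2$, and put $t_j=K^j-1$ for $j\ge0$. Note that $t_{j+1}>Kt_j$ and that the gaps $t_{j+1}-t_j$ increase with $j$.

For $x\in\mathbb Z_+^S$, define a random vector $Z(x)$ with independent coordinates as follows. If $t_j\le x(s)<t_{j+1}$, then its coordinate $s$ equals $j+1$ with probability $(x(s)-t_j)/(t_{j+1}-t_j)$, and equals $j$ otherwise. For a down-closed set $E\subseteq\mathbb Z_+^S$ containing $\mathbf 0$, let

$$R_E(z)=\begin{cases}2^{-\|z\|_1}&z\in E,\\0&z\notin E,\end{cases}\qquad\quad f_E(x)=1-\mathbf E\,[R_E(Z(x))].$$

Thus $0\le f_E\le1$ and $f_E(\mathbf 0)=0$.

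**Claim 4.1.** *The function $f_E$ is monotone and DR-submodular.*

*Proof.* Put $\Delta_s(z)=R_E(z)-R_E(z+\chi_s)$. Since $E$ is down-closed, $R_E(z+\chi_s)\le R_E(z)/2$ for all $z$ and $s$. Hence, for all $s,s'\in S$, including $s=s'$,

$$0\le\Delta_s(z+\chi_{s'})\le R_E(z+\chi_{s'})\le R_E(z)/2\le\Delta_s(z).$$

So $\Delta_s$ is nonnegative and nonincreasing.

Suppose $t_j\le x(s)<t_{j+1}$, and let $Z'$ be $Z(x)$ with coordinate $s$ replaced by $j$. Adding $\chi_s$ to $x$ moves probability $1/(t_{j+1}-t_j)$ from $j$ to $j+1$ in that coordinate. Therefore

$$f_E(x+\chi_s)-f_E(x)=\frac{\mathbf E\,[\Delta_s(Z')]}{t_{j+1}-t_j}\ge0.$$

As $x$ increases, each of the independent coordinates of $Z'$ is stochastically nondecreasing. So the numerator does not increase, while the denominator does not decrease. ∎

The next lemma is the reduction from cover-free lists.

**Lemma 4.2.** *Suppose $\{1,\dots,m\}^{n_0}$ contains a $\gamma$-cover-free list of length $m$. Let $p\ge1$, $n\ge pn_0$, $2\le\gamma\le2^n$, and $r=2^{n(3m+2)}-1$. For some monotone subadditive $c$, the task in Theorem 3.1 takes at least $\frac23(m/\gamma)^p-1$ queries.*

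Let $A\subseteq\{1,\dots,m\}^S$ consist of all concatenations of $p$ members of the list, padded with ones. Then $|A|=m^p$. A *join* is a vector $a_1\vee\dots\vee a_\gamma$ with all $a_i\in A$. If $a\in A$ lies below this join, then each of its $p$ segments equals the corresponding segment of some $a_i$. Hence

$$|\{a\in A:a\le b\}|\le\gamma^p\qquad\text{for every join } b. \tag{2}$$

Take $K=2^n$, so that $r=t_{3m+2}$. For $a\in A$, define the bundle $v_a$ by $v_a(s)=t_{3a(s)}$. Let $c(x)$ be the least number of bundles, with repetitions, whose sum is at least $x$, capped at $\gamma+1$. This function is monotone, subadditive and integer valued.

Define the down-closed sets

$$D=\{z\in\mathbb Z_+^S: z\le3b+\mathbf 1\text{ for some join }b\},\qquad D_a=\{z\in D:z\not\ge3a\}.$$

They contain $\mathbf 0$ and do not contain $Z(r\mathbf 1)=(3m+2)\mathbf 1$. So, with $\alpha=1$ and cost $c$, the functions $f_D$ and $f_{D_a}$ give valid instances. We use $f_D$ as the reference.

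Since $Z(v_a)=3a\notin D_a$, the bundle $v_a$ is feasible for $f_{D_a}$. That instance therefore has $\mathrm{OPT}=1$.

**Claim 4.3.** *For each $x\in\mathbb Z_+^S$, at most $\gamma^p$ vectors $a\in A$ satisfy $f_{D_a}(x)\ne f_D(x)$.*

*Proof.* Let $z_0$ be the least possible value of $Z(x)$, so that $z_0\le Z(x)\le z_0+\mathbf 1$. If $z_0\notin D$, then all these functions equal $1$ at $x$.

Otherwise, fix a join $b$ with $z_0\le3b+\mathbf 1$. If $f_{D_a}(x)\ne f_D(x)$, some possible value of $Z(x)$ is at least $3a$. Then $3a\le z_0+\mathbf 1\le3b+2\cdot\mathbf 1$, and integrality gives $a\le b$. Now apply (2). ∎

**Claim 4.4.** *If $c(x)\le\gamma$, then at most $\gamma^p$ vectors $a\in A$ satisfy $f_{D_a}(x)\ge1-1/r$.*

*Proof.* We have $x\le v_{a_1}+\dots+v_{a_\gamma}$ for some $a_1,\dots,a_\gamma\in A$. Let $b$ be their join. Since $\gamma\le K$,

$$x(s)\le\gamma\,t_{3b(s)}<t_{3b(s)+1}\qquad(s\in S).$$

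Thus $Z(x)\le3b+\mathbf 1$ with probability one. If $a\not\le b$, it follows that $Z(x)\in D_a$ with probability one. In that case

$$f_{D_a}(x)\le1-2^{-n(3m+1)}<1-1/r.$$

So only vectors $a\le b$ qualify, and (2) applies. ∎

*Proof of Lemma 4.2.* An acceptable output has $c(x)<\gamma+1$, and hence $c(x)\le\gamma$. By Claims 4.3 and 4.4, we may apply Lemma 2.3 to the $m^p$ instances $f_{D_a}$ with $\lambda=\gamma^p$. ∎

*Proof of Theorem 3.1.* Use the first list of Lemma 2.1, so that $m=2^{2^h}$, and take $p=10k$. Then $pn_0\le20k\gamma2^\gamma h\le n$, and Lemma 4.2 applies.

The hypotheses give $\gamma^2\le n\le m$ and $m\ge160$. Hence $m/\gamma\ge\sqrt m$ and $m\le\log r\le5nm\le m^3$. The number of queries is at least

$$\tfrac23m^{5k}-1\ge m^{4k}\ge m(\log r)^k.\qquad ∎$$

## 5 Proof of Theorem 3.2

We show that each round increases the total weight only slightly, whereas it doubles a weight belonging to $x^*$ as long as $x$ is too expensive. After Step 4 of any round,

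$$c(u(Q))\ge c(x)\qquad\text{for every open cell }Q. \tag{3}$$

We also use the fact that the greatest element of an atom is at most twice its least element.

**Claim 5.1.** *In every round, $|\mathcal P|\le M$.*

*Proof.* The sunflower lemma [7] states that any family of more than $n!\,N^n$ distinct $n$-element sets contains $N+1$ sets whose pairwise intersections are all equal. View a cell as the set of its $n$ pairs (coordinate, block).

If $|\mathcal P|>M$, we obtain $N+1$ cells of $\mathcal P$ whose blocks, in each coordinate, are either all equal or pairwise different. Their least points do not form a $\gamma$-cover-free list. So among them are a cell $Q$ and cells $Q_1,\dots,Q_\gamma\ne Q$, possibly repeated, with

$$l(Q)\le l(Q_1)\vee\dots\vee l(Q_\gamma).$$

We check that $u(Q)\le\sum_i l(Q_i)$ in each coordinate $s$.

- Suppose the blocks in coordinate $s$ are all equal. By Step 6, the common block is an atom. Hence $u(Q)(s)\le2\,l(Q)(s)\le\sum_i l(Q_i)(s)$, because $\gamma\ge2$.
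- Suppose they are pairwise different. Choose $i$ with $l(Q_i)(s)\ge l(Q)(s)$. The block of $Q_i$ lies entirely to the right of the block of $Q$, so $l(Q_i)(s)>u(Q)(s)$.

Since $c$ is monotone and subadditive and each $Q_i$ is open,

$$c(u(Q))\le\sum_{i=1}^\gamma c(l(Q_i))<c(x).$$

This contradicts (3). ∎

**Claim 5.2.** *If $c(x)>\gamma\,\mathrm{OPT}$ after Step 4, then for some $s$, Step 7 doubles the weight in coordinate $s$ of the atom containing $x^*(s)$.*

*Proof.* Let $Q^*$ be the cell containing $x^*$. By monotonicity, $f(u(Q^*))\ge\alpha$ and $\gamma\,c(l(Q^*))\le\gamma\,\mathrm{OPT}<c(x)$. So $Q^*$ is open.

It has a wide block. Otherwise $u(Q^*)\le2\,l(Q^*)$, and then $c(u(Q^*))\le2c(l(Q^*))<c(x)$, contrary to (3).

By maximality, $Q^*$ either belongs to $\mathcal P$ or shares a wide block with a member of $\mathcal P$. In both cases, all atoms in one of its blocks have their weights doubled. ∎

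*Proof of Theorem 3.2.* The point $x$ is always feasible, and its cost never increases. Suppose that the output has cost above $\gamma\,\mathrm{OPT}$. Then Claim 5.2 applies in all $T$ rounds. The product over $s$ of the final weights of the atoms containing $x^*(s)$ is thus at least $2^T$.

A wide block in coordinate $s$ weighs at most $W_s/(2nM)$. By Claim 5.1, each round therefore multiplies $W_s$ by at most $1+1/(2n)$. At the end,

$$2^T\le\prod_{s\in S}W_s\le L^n\Big(1+\frac1{2n}\Big)^{nT}\le L^ne^{T/2}.$$

Since $2/\sqrt e>2^{1/4}$, this gives $T<4n\log L$, a contradiction.

It remains to count queries. Two consecutive blocks together weigh more than $W_s/(2nM)$, so each coordinate has at most $4nM$ blocks. The algorithm makes $O((4nM)^nT)$ queries, and $T=O(n\log\log r)$. By Lemma 2.2,

$$n\log(4nM)=n^2\log N+O(n^2\log(2n))\le n^22^{4n/2^\gamma}+O(n^3).\qquad ∎$$

This proof uses only the monotonicity of $f$.

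## 6 Proof of Theorem 3.3

**Part (a).** For $\gamma=\lceil\log n-\log\log n\rceil+2$, we have $2^{4n/2^\gamma}\le n$. Theorem 3.2 then gives the upper bound.

For the lower bound, we may assume that $k$ is a positive integer. Take

$$\gamma=\lfloor\log n-(2+\epsilon)\log\log n\rfloor,\qquad h=\Big\lfloor\frac{n}{20k\gamma2^\gamma}\Big\rfloor\ge\Big\lfloor\frac{(\log n)^{1+\epsilon}}{20k}\Big\rfloor.$$

For large $n$, we have $\gamma\ge2$ and $2^h>n^k$. The ratio in question is below $\gamma+1$, so Theorem 3.1 applies.

**Part (b).** Theorem 3.2 with $\gamma=2$ gives $\log g(n)\le n^22^n+O(n^3)$.

Conversely, apply Lemma 4.2 with $p=1$ to the second list of Lemma 2.1, taking $n_0=n$. Here $m=2^\ell$ with $\ell=\Omega(2^n/n)$, and $\log\log r\le\log(5nm)=O(\ell)$. At least $m/3-1$ queries are needed, so $g(n)=\Omega(2^\ell/\ell)$. Hence $\log\log g(n)\ge n-O(\log n)$.

**Part (c), $\gamma<2$.** For the upper bound, fix all but two coordinates. The least feasible value of the second remaining coordinate is nonincreasing in the first. A staircase walk finds all these values with $O(r)$ queries. Doing this for all $(r+1)^{n-2}$ choices, and evaluating $c$ at the points found, yields an optimal solution.

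For the lower bound, let $f(x)=\min\{\|x\|_1,r\}$ and $\alpha=r$. Let the reference cost be $0$ at $\mathbf 0$, $1$ when $0<\|x\|_1<r$, and $2$ otherwise. For each $a$ with $\|a\|_1=r$, obtain $c_a$ by lowering the cost of $a$ to $1$.

Each $c_a$ is monotone. It is subadditive because its values at nonzero vectors lie in $\{1,2\}$. The only acceptable output for $c_a$ is $a$. There are $\binom{r+n-1}{n-1}$ choices of $a$, so Lemma 2.3 with $\lambda=1$ gives the bound $\Omega(r^{n-1})$.

**Part (c), $\gamma\ge2$.** The upper bound follows from Theorem 3.2.

For the lower bound, use the construction of Claim 4.1 with $K=\lceil\gamma\rceil$. Fix $s\in S$, and let $c(x)=\|x\|_1$ and $\alpha=1$. For $1\le j\le J=\lfloor\log_K(r+1)\rfloor$, put $E_j=\{z:z(s)<j\}$.

We have $f_{E_j}(x)=1$ exactly when $x(s)\ge t_j$. An acceptable output for $f_{E_j}$ therefore satisfies $t_j\le x(s)\le\gamma t_j<t_{j+1}$, and so determines $j$.

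Coordinate $s$ of $Z(x)$ takes at most two consecutive values. Hence each query has at most three possible answers as $j$ varies. With its random bits fixed, an algorithm making $q$ queries succeeds for at most $3^q$ values of $j$. Thus $3^q\ge2J/3$, and $q=\Omega(\log\log r)$. ∎

## 7 Conclusions

For monotone subadditive costs, the ratio of [13] can be lowered to $2$, with exact feasibility and only a $\log\log r$ dependence on $r$ in the number of queries. Going below $2$ takes pseudo-polynomially many queries when $n\ge2$. If the exponent of $\log r$ is fixed, every constant ratio has a doubly exponential price in $n$. That price falls to $2^{\mathrm{poly}(n)}$ only at ratio $\log n-\Theta(\log\log n)$.

Two questions remain. Theorem 3.3(a) places the coefficient of $\log\log n$ in this threshold between $1$ and $2$, and we do not know its value. Also, for constant ratio and $g(n)(\log r)^k$ queries, our lower bound on $\log\log g(n)$ is $\Omega(n/k)$. We do not know whether an algorithm can benefit that much from a larger $k$.

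## A Proof of Lemma 2.1

Call $w_1,\dots,w_{n_0}\in\{0,1\}^\ell$ *universal* if every assignment of bits to at most $\gamma$ positions agrees with some $w_i$. Given such strings, define a vector $a_y$ for each $y\in\{0,1\}^\ell$. Its entry $a_y(i)$ is one plus the integer with binary expansion $y\oplus w_i$.

Let $y_1,\dots,y_\gamma\ne y$, and let $e_j$ be the most significant position where $y_j$ differs from $y$. Choose $w_i$ that differs from $y$ at every $e_j$. Then $a_y(i)>a_{y_j}(i)$ for all $j$. So the $2^\ell$ vectors $a_y$ are $\gamma$-cover-free. It remains to find universal strings.

In the first case, take $\ell=2^h$ and choose the strings independently and uniformly. There are at most $(2\ell)^\gamma=2^{\gamma(h+1)}$ nonempty assignments. Each is missed with probability at most $(1-2^{-\gamma})^{n_0}\le e^{-\gamma(h+1)}$. By the union bound, some choice is universal.

In the second case, index the positions by the subsets of $\{1,\dots,n_0-1\}$ of size $\lceil n_0/2\rceil$. Let $w_i$ have a one at the subsets containing $i$. Any two such subsets intersect, neither contains the other, and both omit $n_0$. So all four patterns occur at any two positions, and both bits occur at any single position. ∎

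## B Proof of Lemma 2.2

Clearly $N(0,\gamma)=1$. For $n\ge1$, we use induction on $\gamma$.

Let $\gamma=2$. Every sequence of $t^2+1$ reals has a weakly monotone subsequence of length $t+1$ [8]. Apply this to each coordinate in turn, starting with $2^{2^n}+1$ vectors. We obtain three vectors that are monotone in every coordinate. The middle one is at most the maximum of the other two. Hence $N(n,2)\le2^{2^n}$.

Let $\gamma\ge3$, and take a $\gamma$-cover-free list of length $m$. Of any two members, one is at least as large as the other in at least $\lceil n/2\rceil$ coordinates. So some member $a$ has this relation to at least $(m-1)/2$ others. At least $(m-1)/2^{n+1}$ of these are bounded by $a$ on one common set of $\lceil n/2\rceil$ coordinates.

Their restrictions to the remaining coordinates form a $(\gamma-1)$-cover-free list, since adding $a$ to a violation would give a violation in the original list. Thus

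$$m\le1+2^{n+1}N(\lfloor n/2\rfloor,\gamma-1)\le2^{3n}N(\lfloor n/2\rfloor,\gamma-1).$$

By induction, $\log m\le3n+3n+2^{4n/2^\gamma}$. ∎

## C Proof of Lemma 2.3

Suppose the algorithm makes at most $q$ queries. Fix its random bits, and run it on the reference instance for at most $q$ queries. All but at most $\lambda q$ members of $\mathcal I$ give the same answers, and so receive the same output. That output is acceptable for at most $\lambda$ members. Averaging over the random bits gives $\lambda(q+1)\ge2|\mathcal I|/3$. ∎

## D Details for Section 3.1

**DR-submodular costs.** We may assume that $\mathbf 0$ is infeasible. If $s$ maximizes $c(\chi_s)$ over the support of $x^*$, then $c(\chi_s)\le\mathrm{OPT}\le nr\,c(\chi_s)$. So one of $O(n\log(nr))$ candidates $\tau=2^ic(\chi_s)$ satisfies $\mathrm{OPT}\le\tau\le2\,\mathrm{OPT}$.

For each candidate, each $s\in S$ and each integer $0\le j\le\lceil2n/\epsilon\rceil$, find by binary search the largest $y\le r$ with $c(y\chi_s)-c(\mathbf 0)\le j\epsilon\tau/(2n)$. Try all points of the resulting product grid. For the right $\tau$, rounding $x^*(s)$ up to the grid raises $c(x^*(s)\chi_s)$ by at most $\epsilon\tau/(2n)$. By DR-submodularity, rounding all coordinates raises $c(x^*)$ by at most $\epsilon\,\mathrm{OPT}$.

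**Nonmonotone costs.** Let $n=1$, let $K$ be an integer larger than the desired ratio, and let $\alpha=\lceil r/2\rceil\ge K$. Take $f(x)=\min\{x,\alpha\}$ and the reference cost $c_0(x)=\min\{x,K\}$. For integers $\alpha\le a\le r$, put

$$c_a(x)=\min\big\{K,\ \min\{i+j: i,j\in\mathbb Z_+,\ x=i+ja\}\big\}.$$

This cost is subadditive and has $\mathrm{OPT}=1$.

If $c_a(x)\ne c_0(x)$, then $x=i+ja$ for some $j\ge1$ and $i+j<K$. For fixed $x$, this leaves at most $K^2$ values of $a$. Every acceptable output for $c_a$ has $c_a(x)<K=c_0(x)$. Lemma 2.3 with $\lambda=K^2$ now gives the bound $\Omega(r)$ for fixed $K$.

**Coarse accuracy.** Replace $f$ by $\min\{f,\alpha\}$, which is again monotone and DR-submodular. For each $s$ and each integer $0\le j\le n/\delta$, find by binary search the least $y\le r$, if one exists, with $f(y\chi_s)-f(\mathbf 0)\ge j\delta\alpha/n$. Try all points of the resulting product grid.

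Rounding $x^*$ down to this grid does not increase a monotone cost. By DR-submodularity, it loses at most $\delta\alpha/n$ in value per coordinate, and hence at most $\delta\alpha$ in total.
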